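# Kernel Ridge Regression Is Asymptotically Optimal among Rotation-Equivariant Multi-Task Networks with Many Independent, Concentrated Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ilbert et al. computed the risk of linear multi-task ridge regression and left the theory of its neural counterparts open. We determine the best risk attainable by a large class of networks, at any depth, width and training time.

Suppose that, given $n$ training inputs, the $q$ outputs are independent, centered, concentrated random vectors with a common covariance, observed in Gaussian noise. Suppose also that test values have bounded fourth moments and that $q\ge Cn$, where $C$ depends only on the signal-to-noise ratio. We prove that no learner commuting with rotations of the output space improves by more than $O(1/q)$ on kernel ridge regression with the true covariance kernel. This covers arbitrary backbones whose linear readout is initialized isotropically and trained by stochastic gradient descent on the square loss.

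Under the same assumptions, we prove a strong form of Gaussian universality. The $n\times q$ label matrix can be rotated to within Frobenius distance $O(\sqrt n)$ of a Gaussian matrix, and its Gram matrix has relative entropy $O(n)$ with respect to a Wishart matrix. These rates are optimal. When $q/n$ is a small constant, the gain over ridge regression can be of order one and the relative entropy of order $n^2$.

## 1 Introduction

Multivariate forecasters predict many numbers at once. Ilbert et al. [1, 2] regard each of $T$ channels as a task with $q$ outputs, and fit linear maps with a shared part $W_0$ and specific parts $V_t$. After rescaling the inputs, their estimator minimizes

$$\frac{\|W_0\|_F^2}{\lambda}+\sum_{t=1}^T\frac{\|V_t\|_F^2}{\gamma_t}+\sum_{t=1}^T\big\|Y^{(t)}-X^{(t)\top}(W_0+V_t)\big\|_F^2. \tag{1}$$

They obtain its risk by random matrix theory. For neural networks they give experiments, in which the regularized linear model often matches the deep ones. The underlying question is how much a nonlinear multi-task model can gain over ridge regression.

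**Our Approach.** We use a symmetry instead of following the training dynamics. If the labels of a network with a linear readout are rotated, its predictions rotate with them. In effect, the network sees the label matrix $Y\in\mathbb R^{n\times q}$ only through $YY^\top$.

When $q\gg n$, it is unsurprising that this Gram matrix reveals little beyond the covariance of the outputs. When $q$ is proportional to $n$, however, it holds a constant fraction of the degrees of freedom of $Y$. One would then expect a constant gain from non-Gaussian structure. We show that the gain vanishes beyond a *finite* ratio $q/n$.

**Contributions.** For independent, centered, concentrated outputs in Gaussian noise, we prove the following.

1. If the outputs share a covariance, test values have bounded fourth moments, and $q\ge Cn$, then kernel ridge regression is optimal up to $O(1/q)$ among all rotation-equivariant learners (Theorem 1).
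2. If $q\ge Cn$, a rotation of $Y$ is close to a Gaussian matrix, even when the covariances differ. With a common covariance, $YY^\top$ is within relative entropy $O(n)$ of a Wishart matrix (Theorem 2).
3. These rates are optimal, and a lower bound on $q/n$ is necessary (Theorem 3).

**Applications and Results.** We apply Theorem 1 to the model of [1] with non-Gaussian weights, and to a nonlinear version with spherical inputs. In both cases, when $q\ge Cn$, the linear estimator (1) with explicit hyperparameters is asymptotically optimal among equivariant networks. In the nonlinear version, a simple rule that treats each output separately can do much better.

## 2 Related Work

**Trained Networks and Kernels.** Exact risks after one gradient step on a two-layer network appear in [3, 4]. Nakhleh, Shenouda and Nowak [5] relate shallow ReLU networks with weight decay and many tasks to kernel methods. Our bound allows any backbone and any training time.

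**Lower Bounds from Symmetry.** Averaging over a symmetry of the algorithm is a standard device [6, 7, 8]. Those works use symmetries of the inputs to obtain separations in sample size or learnability. We use rotations of the outputs and identify the optimal risk itself.

**Gaussian Universality.** Concentrated vectors are known to share the spectral and resolvent asymptotics of Gaussian vectors [9, 10]; see [11] for entrywise nonlinearities. Comparisons of the whole law of a Gram matrix with a Gaussian ensemble require $q\gg n^3$ [12, 13]. We know of no earlier comparison with the Wishart law, in entropy or in transport distance, that is sharp for $q\asymp n$.

In extensive-rank matrix denoising, universality was studied through low-degree estimators by Semerjian [14]. Barbier et al. [15] predicted a universal phase ending in a transition. Theorems 2 and 3 prove a dichotomy of this kind for the Gram matrix itself. The scale $n\asymp q$ agrees with the sample complexity of independent component analysis [16].

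**Tools.** We use the second moment method for spiked models [17], Talagrand's lower-tail argument for partition functions [18], and a higher-order form of the Stein kernels of Courtade, Fathi and Pananjady [19].

## 3 Framework

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\|\cdot\|_p$ for the $L^p$ norm. The constants $C,C_0,c_0$ are absolute, and $C_*$ depends only on the ratio $\sigma/\nu$ introduced below. The values of $C$ and $C_*$ may change between lines.

### 3.1 Multi-Task Model

We fix $n=\sum_t n_t$ training inputs, pooled over all channels, and one test input. Output $j\le q$ has noiseless values $f_j\in\mathbb R^n$ on the training inputs and $z_j\in\mathbb R$ on the test input. The labels are

$$Y=[y_1,\dots,y_q]=F+\nu E,\qquad F=[f_1,\dots,f_q],$$

where $\nu>0$ and $E$ is an independent standard Gaussian matrix.

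A *learner* is a possibly randomized map $Y\mapsto\mathcal A(Y)\in\mathbb R^q$. It may depend on the inputs and on the law of the data. Its risk is

$$\mathcal R(\mathcal A)=\tfrac1q\,\mathbb E|\mathcal A(Y)-z|^2.$$

It is *equivariant* if $\mathcal A(YO)$ and $O^\top\mathcal A(Y)$ have the same law for every fixed $Y$ and every orthogonal $O$.

**Proposition 1.** *Consider a network $(W_0+V_t)^\top\phi_\theta(x,t)$ with an arbitrary backbone $\phi_\theta$. Train it on the square loss, with optional penalties on $\theta$ and on the Frobenius norms of the readouts or predictions. The resulting learner is equivariant if:*

- *the readouts start at zero or with i.i.d. centered Gaussian entries, independently of $\theta$;*
- *each readout update is a linear combination of past readouts and their minibatch gradients, or an exact ridge solve;*
- *the updates of $\theta$, the step sizes, the hyperparameters and the stopping time use the labels and readouts only through losses and $\theta$-gradients.*

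In particular, the backbone may be trained by Adam. Validation samples are allowed and are counted in $n$.

### 3.2 Assumptions

Call a random vector $f$ *$\sigma$-concentrated* if every 1-Lipschitz $\varphi$ satisfies

$$\mathbb E\,e^{s(\varphi(f)-\mathbb E\varphi(f))}\le e^{s^2\sigma^2/2}\quad\text{for all }s\in\mathbb R.$$

Up to constants, this is the notion used in [1]. It holds for every $\sigma$-Lipschitz image of a standard Gaussian vector. We impose it on the outputs and leave the inputs arbitrary.

**Assumption 1 (Concentrated outputs).** The pairs $(f_j,z_j)$ are independent and centered. Each $f_j$ is $\sigma$-concentrated, with $\sigma\ge\nu$, and $\|z_j\|_4^2\le M$.

**Assumption 2 (Many outputs).** We have $q\ge C_0(\sigma/\nu)^4n$, for a sufficiently large absolute constant $C_0$.

**Assumption 3 (Common covariance).** Neither $K=\mathbb Ef_jf_j^\top$ nor $K_{\rm test}=\mathbb Ez_jf_j$ depends on $j$.

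Under Assumption 3, kernel ridge regression is the equivariant learner

$$\mathcal A_{\rm ridge}(Y)=Y^\top a,\qquad a=(K+\nu^2I)^{-1}K_{\rm test}.$$

Appendix A discusses these assumptions.

## 4 Main Theoretical Results

### 4.1 Optimal Performance

**Theorem 1 (Optimality of ridge regression).** *Under Assumptions 1–3, every equivariant learner satisfies*

$$\mathcal R(\mathcal A)\ge\mathcal R(\mathcal A_{\rm ridge})-\frac{C_*M}{q}.$$

*More precisely, if $D^2=q^{-1}\mathbb E|\mathcal A(Y)-\mathcal A_{\rm ridge}(Y)|^2$ is finite, then*

$$\big|\mathcal R(\mathcal A)-\mathcal R(\mathcal A_{\rm ridge})-D^2\big|\le 2D\sqrt{C_*M/q}. \tag{2}$$

*The same bounds hold for every learner, equivariant or not, if $(Y,z)$ is replaced by $(YO,O^\top z)$ for an independent, unobserved Haar orthogonal matrix $O$.*

Let $G$ have independent Gaussian columns with the same means and covariances as those of $Y$.

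**Theorem 2 (Gaussianity up to rotation).** *Suppose Assumptions 1 and 2 hold.*

*(a) There is a coupling of $Y$, $G$ and a random orthogonal matrix $O$ such that*

$$\mathbb E\|YO-G\|_F^2\le C_*\sigma^2n.$$

*(b) If Assumption 3 also holds, then*

$$\mathrm{KL}\big(\mathrm{Law}(YY^\top)\,\|\,\mathrm{Law}(GG^\top)\big)\le C_*n.$$

For comparison, $\mathbb E\|Y\|_F^2\ge\nu^2nq$. Part (a) gives universality beyond spectral statistics. For every $\Phi$ that is 1-Lipschitz in Frobenius norm,

$$\big|\mathbb E\Phi(YY^\top/q)-\mathbb E\Phi(GG^\top/q)\big|\le C_*\sigma^2\sqrt{n/q}, \tag{3}$$

although $YY^\top/q$ lies at distance of order $n/\sqrt q$ from its mean.

**Theorem 3 (Sharpness).** *Fix $\nu>0$. Let the entries of $F$ be i.i.d. copies of a fixed centered, non-Gaussian, Lipschitz function of a standard Gaussian variable. Let $z$ be the first row of $F$. There is $c>0$, depending only on this law and on $\nu$, with the following properties.*

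*(a) If $q\le cn$, the relative entropy in Theorem 2(b) is at least $cnq$. Moreover, at some noise level $\nu'\ge\nu$, an equivariant learner improves on ridge regression by at least $c$.*

*(b) If the entries have nonzero fourth cumulant and $q\ge1/c$, then every coupling has $\mathbb E\|YO-G\|_F^2\ge cn$, and the relative entropy is at least $cn$. Moreover, at some $\nu'\ge\nu$, an equivariant learner improves on ridge regression by at least $c/q$.*

Thus, as $q/n$ passes from a small constant to a large one, the relative entropy drops from order $n^2$ to $O(n)$.

### 4.2 Error Contribution Analysis

By (2), the excess risk of a network over ridge regression is asymptotically its squared distance from ridge regression. A shared backbone can help by learning the covariance kernel. To leading order, nothing else that it learns reduces the risk.

Theorems 1 and 2 follow from one estimate. Let $r_j=z_j-a_j^\top y_j$ be the residual of the best linear predictor of $z_j$ from $y_j$, and set $r=(r_1,\dots,r_q)^\top$.

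**Proposition 2.** *Under Assumptions 1 and 2, if $O$ is an independent Haar orthogonal matrix, then*

$$\Delta:=\mathbb E\big|\mathbb E[O^\top r\mid YO]\big|^2\le C_*M.$$

The conditional expectation involves an unknown rotation with about $q^2/2$ parameters. The main idea is to reveal the contribution of all outputs but one. That contribution has rank at most $n$. The direction of the remaining output therefore stays uniform in a space of dimension $q-n$, and we are left with a rank-one spiked model.

In the Hermite expansion of that model, even degrees vanish by symmetry. Degree one vanishes by the normal equations. Concentration gains a factor $n$ in every remaining degree. Appendices B–E give the proofs.

## 5 Application to Multivariate Time Series Forecasting

We return to the shared-plus-specific model of [1]. Write $w_{0j},v_{tj}\in\mathbb R^d$ for the $j$-th columns of the true shared and specific weights, assumed independent across $j$.

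**Linear Signals.** Let output $j$ on channel $t$ be $x^\top(w_{0j}+v_{tj})$. Suppose that $(w_{0j},v_{1j},\dots,v_{Tj})$ is centered and $O(1)$-concentrated, with covariance $\nu^2\mathrm{Diag}(\lambda,\gamma_1,\dots,\gamma_T)\otimes I_d$. Suppose also that the matrix of training and test inputs has bounded operator norm.

Then $\sigma,M=O(1)$, and the covariance kernel is $\nu^2(\lambda+\gamma_t1_{t=t'})x^\top x'$. Hence $\mathcal A_{\rm ridge}$ is exactly the estimator (1). Under Assumption 2, no equivariant network beats it by more than $O(1/q)$. This includes sparse weights, such as soft-thresholded Gaussian vectors.

**Nonlinear Signals.** Now let the output be $\psi(x^\top(w_{0j}+v_{tj}))$, with independent $w_{0j}\sim N(0,\alpha I)$ and $v_{tj}\sim N(0,(1-\alpha)I)$, where $0<\alpha<1$. Let $\psi$ be odd and $L$-Lipschitz. For $g\sim N(0,1)$, put

$$\mu=\mathbb E\,g\psi(g),\qquad \kappa^2=\mathbb E\psi(g)^2-\mu^2,$$

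and assume $\mu\ne0$. Draw the inputs independently and uniformly on the unit sphere. Keep $T$ fixed, and let $n_t/d\to\beta_t\in(0,\infty)$.

**Corollary 1.** *In the nonlinear model, suppose $q/n$ exceeds a constant depending on $L$, $\nu$ and $\sum_t\beta_t$. Almost surely over the inputs, the estimator (1) with*

$$\lambda=\frac{\alpha\mu^2}{\kappa^2+\nu^2},\qquad\gamma_t=\frac{(1-\alpha)\mu^2}{\kappa^2+\nu^2}$$

*is optimal up to $o(1)$ among equivariant learners. Its risk is at least $\kappa^2-o(1)$. If the test input belongs to a channel with $\beta_t>1$, applying $\psi(\cdot/\mu)$ to each of its outputs gives risk at most*

$$\frac{L^2(\kappa^2+\nu^2)}{\mu^2(\sqrt{\beta_t}-1)^2}+o(1).$$

For large $\beta_t$, each output is therefore easy to learn alone. A two-layer network can also represent all outputs exactly. Yet no network covered by Proposition 1 gets below $\kappa^2-o(1)$, however long it is trained.

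## 6 Conclusions and Future Works

For independent concentrated outputs with a common covariance and Gaussian noise, second moments determine the best equivariant risk once $q/n$ exceeds a constant. The labels are then close to Gaussian after a rotation. Locating the exact threshold and removing the Gaussian noise remain open.

# Appendix

## A Discussion of the Assumptions

**Proof of Proposition 1.** Multiply the labels and all readouts on the right by $O$. Losses and $\theta$-gradients are unchanged. Readout gradients and ridge solutions are multiplied on the right by $O$. By induction, the two training runs have the same backbone and make the same choices, and their predictions differ by $O^\top$. Finally, the law of the initial readouts is invariant under $O$. ∎

**Dependent Outputs.** Suppose the outputs share a latent variable, such as a common representation, and the assumptions hold conditionally on it. Then Theorem 1 applies with the conditional kernel. By equivariance, it also suffices that the assumptions hold in some fixed orthonormal basis of the output space.

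## B Moment Tensors of Concentrated Vectors

Polynomial factors in $k$ are absorbed into $C^k$. Let $f\in\mathbb R^n$ be centered and $\sigma$-concentrated. Let $f'$ be an independent copy, and put $\omega=\langle f,f'\rangle$. For $p\ge1$,

$$\|\langle t,f\rangle\|_p\le C\sigma\sqrt p\,|t|,\qquad \mathbb Ee^{|f|^2/(4\sigma^2)}\le2^{n/2},\qquad \|\omega\|_p\le C\sigma^2\sqrt{p(n+p)}. \tag{4}$$

The first bound follows from $\mathbb Ee^{\langle t,f\rangle}\le e^{\sigma^2|t|^2/2}$. Averaging that inequality over $t\sim N(0,I/(2\sigma^2))$ gives the second. The first two imply the third.

The next lemma adapts the classical isoperimetric argument for Gaussian chaos.

**Lemma 1.** *If $f$ is 1-concentrated and $P$ is a polynomial of degree at most $k$, then*

$$\operatorname{Var}P(f)\le C^k\sum_{l=1}^k\frac{\mathbb E\|\nabla^lP(f)\|_F^2}{l!}.$$

*Proof.* Put $d_l^2=\mathbb E\|\nabla^lP(f)\|_F^2$. By Markov's inequality, the set where $\|\nabla^lP\|_F\le2\sqrt k\,d_l$ for all $1\le l\le k$ has probability at least $3/4$. Its intersection $B$ with $\{P\le\operatorname{med}P(f)\}$ is closed and has probability at least $1/4$.

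Concentration gives $\|\operatorname{dist}(f,B)\|_p\le C\sqrt p$. Hence $\|\operatorname{dist}(f,B)^l\|_2\le C^l\sqrt{l!}$. Taylor's formula at a nearest point of $B$ yields

$$(P(f)-\operatorname{med}P(f))_+\le2\sqrt k\sum_{l=1}^k\frac{d_l\operatorname{dist}(f,B)^l}{l!}.$$

Take $L^2$ norms, apply Cauchy–Schwarz to the sum, and repeat for $-P$. ∎

For a symmetric tensor $S$ of order $j$, write $P_S(x)=\langle S,x^{\otimes j}\rangle$. Given a centered $\zeta\in L^2$, put $a=\mathbb E\zeta f$ and define the symmetric tensor $H_j(\zeta)$ by

$$\langle H_j(\zeta),S\rangle=\mathbb E\big[\zeta P_S(f)-a^\top\nabla P_S(f)\big]. \tag{5}$$

Note that $H_1(\zeta)=0$.

**Lemma 2.** *For odd $k\ge3$,*

$$\|H_k(\zeta)\|_F^2\le C^k\sigma^{2k}\,\big(k(n+k)\big)^{(k-3)/2}\,\mathbb E\zeta^2.$$

*Proof.* By homogeneity take $\sigma=1$. Choose $s=C\sqrt{k(n+k)}$ so that $\|\omega\|_{2k}\le s$, $k\le s$ and $kn\le s^2$. For $j\le k$, define

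$$w_j=\sup_S\mathbb EP_S(f)^2,\qquad v_j=\sup_S\operatorname{Var}P_S(f),\qquad b_j=\|\mathbb Ef^{\otimes j}\|_F^2=\mathbb E\omega^j,$$

where the suprema run over unit symmetric tensors of order $j$. Clearly $w_j\le v_j+b_j$. Bounding the operator norm of the second moment matrix of $f^{\otimes j}$ by its Frobenius norm gives

$$w_j\le(\mathbb E\omega^{2j})^{1/2}\le s^j. \tag{6}$$

Apply the definition of $w_{j-l}$ to the slices of a unit tensor $S$. This gives

$$\frac{\mathbb E\|\nabla^lP_S(f)\|_F^2}{l!}\le\frac1{l!}\Big(\frac{j!}{(j-l)!}\Big)^2w_{j-l}\le2^kk^lw_{j-l}. \tag{7}$$

Since $k\le s$, Lemma 1 yields $v_j\le C^ks^{j-1}$. Used in degree two, with $w_1\le1$, it also yields $v_2\le C$.

*Step 1: integration by parts.* Since $\zeta$ is centered, $|\mathbb E\zeta P(f)|^2\le\mathbb E\zeta^2\operatorname{Var}P(f)$. By Lemma 1 and the Riesz representation theorem, there are random tensors $\tau_l$ of order $l$ such that, for all $P$ of degree at most $k$,

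$$\mathbb E\zeta P(f)=\sum_{l=1}^k\frac{\mathbb E\langle\tau_l,\nabla^lP(f)\rangle}{l!},\qquad\sum_{l=1}^k\frac{\mathbb E\|\tau_l\|_F^2}{l!}\le C^k\mathbb E\zeta^2.$$

Taking $P$ linear shows that $\mathbb E\tau_1=a$. Thus

$$\langle H_j(\zeta),S\rangle=\mathbb E\langle\tau_1,\nabla P_S-\mathbb E\nabla P_S\rangle+\sum_{l\ge2}\frac{\mathbb E\langle\tau_l,\nabla^lP_S\rangle}{l!}.$$

Apply Cauchy–Schwarz, then Lemma 1 to each coordinate of $\nabla P_S$, and then (7). We obtain

$$\|H_j(\zeta)\|_F^2\le C^k\,\mathbb E\zeta^2\sum_{l=2}^jk^lw_{j-l}.$$

In particular, for $2\le j\le k$,

$$\|H_j(\zeta)\|_F^2\le C^ks^{j-2}\mathbb E\zeta^2,\qquad \|H_k(\zeta)\|_F^2\le C^k(w_{k-2}+s^{k-3})\mathbb E\zeta^2. \tag{8}$$

*Step 2: odd moments.* Let $j$ be odd with $3\le j\le k$. Write $f(i)$ for the coordinates of $f$, and $K=\mathbb Eff^\top$. Using (5) with $\zeta=f(i)$ and summing over $i$,

$$b_j=\sum_i\big\langle H_{j-1}(f(i)),\mathbb E[f(i)f^{\otimes(j-1)}]\big\rangle+(j-1)\,\mathbb E\big[(f'^\top Kf')\,\omega^{j-2}\big].$$

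By (8), the first term is at most

$$(nC^ks^{j-3}b_j)^{1/2}\le b_j/2+C^ks^{j-1}.$$

The variable $f'^\top Kf'$ has mean $\|K\|_F^2\le n$ and variance at most $nv_2\le Cn$. The second term is therefore at most $knb_{j-2}+Ck\sqrt n\,s^{j-2}$. Consequently,

$$b_j\le2s^2b_{j-2}+C^ks^{j-1}.$$

Since $b_1=0$, induction gives $b_j\le2^jC^ks^{j-1}$ for odd $j$. Hence $w_{k-2}\le v_{k-2}+b_{k-2}\le C^ks^{k-3}$. The second bound in (8) completes the proof. ∎

## C The Rank-One Model

Take $\nu=1$, so that $\sigma\ge1$, and let $(f,z)$ be one pair as in Assumption 1. Let $o$ be uniform on the unit sphere of $\mathbb R^m$, and let $E'$ be an $n\times m$ standard Gaussian matrix, with $(f,z)$, $o$ and $E'$ independent. Put

$$Z=fo^\top+E',\qquad a=(\mathbb Eff^\top+I)^{-1}\mathbb Ezf,\qquad r=z-a^\top Zo.$$

For a small absolute constant $c_0\le1$, set $\ell=c_0m/\sigma^4$ and $\mathcal E=\{|f|^2\le8\sigma^2\ell\}$.

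**Lemma 3.** *If $\ell\ge n$, then*

$$\mathbb E[r^21_{\mathcal E^c}]\le\frac{C_*M}{m^2},\qquad\mathbb E\big|\mathbb E[r1_{\mathcal E}\,o\mid Z]\big|^2\le\frac{C_*M}{m^2}.$$

*Proof.* Write $r=\zeta-a^\top e$, where $\zeta=z-a^\top f$ and $e=E'o$ is an independent standard Gaussian vector. The normal equations give $\mathbb E\zeta f=a$. Also,

$$\mathbb E\zeta^2+|a|^2=\mathbb Er^2\le\mathbb Ez^2\le M.$$

By (4), $\|r\|_4^2\le C_*M$ and $\mathbb P(\mathcal E^c)\le e^{-\ell}$. Cauchy–Schwarz proves the first claim.

Let $\mathbb E_0$ denote expectation when $Z$ is a standard Gaussian matrix. Define

$$h(y)=\mathbb E_{f,z}\big[1_{\mathcal E}(z-a^\top y)e^{\langle f,y\rangle-|f|^2/2}\big],$$

$$N(Z)=\mathbb E_o[h(Zo)\,o],\qquad \Lambda(Z)=\mathbb E_{f,o}\big[1_{\mathcal E}\,e^{\langle f,Zo\rangle-|f|^2/2}\big].$$

By Bayes' formula, $\mathbb E[r1_{\mathcal E}o\mid Z]$ is $N$ divided by the likelihood ratio of $Z$. That ratio is at least $\Lambda$. Therefore

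$$\mathbb E\big|\mathbb E[r1_{\mathcal E}o\mid Z]\big|^2\le\mathbb E_0\frac{|N|^2}{\Lambda}\le(\mathbb E_0|N|^4)^{1/2}(\mathbb E_0\Lambda^{-2})^{1/2}. \tag{9}$$

Let $u=\langle o,o'\rangle$ for an independent copy $o'$. Its odd moments vanish. The even moments of $\sqrt m\,u$ are at most those of a standard Gaussian variable.

*Step 1: the denominator.* We have $\mathbb E_0\Lambda=\mathbb P(\mathcal E)\ge1/2$. Writing $\mathcal E'$ for the same event for $f'$,

$$\mathbb E_0\Lambda^2=\mathbb E[1_{\mathcal E\cap\mathcal E'}e^{u\omega}],\qquad \mathbb E_0\|\nabla\Lambda\|_F^2=\mathbb E[1_{\mathcal E\cap\mathcal E'}\,u\omega\,e^{u\omega}].$$

Use $xe^x\le e^{2x}$, drop $\mathcal E'$, and integrate over $f'$. For small $c_0$, both quantities are at most $\mathbb Ee^{16c_0mu^2}\le2$.

By the Paley–Zygmund and Markov inequalities, the set

$$B=\{\Lambda\ge1/4,\ \|\nabla\Lambda\|_F\le12\}$$

has Gaussian measure at least $1/64$. The function $\log\Lambda$ is convex, so

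$$\log\Lambda(Z)\ge-\log4-48\operatorname{dist}(Z,B).$$

Gaussian concentration now gives $\mathbb E_0\Lambda^{-2}\le C$.

*Step 2: expansion of the numerator.* Since $f$ is bounded on $\mathcal E$, the function $h$ is square integrable for the Gaussian measure. Let $h_k$ be its Hermite component of degree $k$. For an event $\mathcal F$ determined by $f$, define $H_k^{\mathcal F}$ by inserting $1_{\mathcal F}$ in the expectation (5), keeping the same $a$.

The Hermite tensors satisfy $\mathbb E_e\mathrm{He}_k(f+e)=f^{\otimes k}$. Gaussian integration by parts shows that the $k$-th coefficient tensor of $h$ is

$$\mathbb E[1_{\mathcal E}\,r\,\mathrm{He}_k(f+e)]=H_k^{\mathcal E}.$$

Thus $\|h_k\|_2^2=\|H_k^{\mathcal E}\|_F^2/k!$.

The degree-$k$ component of $N$ is $\mathbb E_o[h_k(Zo)o]$. Under $\mathbb E_0$, the vectors $Zo$ and $Zo'$ are standard Gaussian with correlation $u$. This component therefore has squared norm $\mathbb Eu^{k+1}\|h_k\|_2^2$, which vanishes for even $k$.

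Gaussian hypercontractivity [20] states that $\|g\|_4^2\le\sum_k3^k\|g_k\|_2^2$ for a function $g$ with Hermite components $g_k$. Apply it to each coordinate of $N$ and use Minkowski's inequality:

$$(\mathbb E_0|N|^4)^{1/2}\le\sum_{k\text{ odd}}p_k\|H_k^{\mathcal E}\|_F^2,\qquad p_k=\frac{3^k}{k!}\Big(\frac km\Big)^{(k+1)/2}. \tag{10}$$

*Step 3: summation.* Since $H_1(\zeta)=0$, Lemma 2 and $k^k\le e^kk!$ give, for small $c_0$,

$$\sum_{k\le\ell,\ k\text{ odd}}p_k\|H_k(\zeta)\|_F^2\le\frac{\sigma^6M}{m^2}\sum_{k\ge3}C^kc_0^{(k-3)/2}\le\frac{C_*M}{m^2}. \tag{11}$$

It remains to account for the truncation. Take either $\mathcal F=\mathcal E$ and any $k\ge1$, or $\mathcal F=\mathcal E^c$ and $1\le k\le\ell$. In both cases, (4) and the argument for (6) give

$$\mathbb E[1_{\mathcal F}P_S(f)^2]\le(C\sigma^4k\ell)^{j/2}$$

for unit tensors of order $j\le k$. Moreover, $\mathbb E[r^21_{\mathcal F}]=\mathbb E[\zeta^21_{\mathcal F}]+|a|^2\mathbb P(\mathcal F)$. Cauchy–Schwarz then yields

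$$\|H_k^{\mathcal F}\|_F^2\le(C\sigma^4k\ell)^{k/2}\,\mathbb E[r^21_{\mathcal F}].$$

For small $c_0$, this implies $p_k\|H_k^{\mathcal F}\|_F^2\le2^{-k}\mathbb E[r^21_{\mathcal F}]$.

For $k\le\ell$, write $H_k^{\mathcal E}=H_k(\zeta)-H_k^{\mathcal E^c}$. For $k>\ell$, use the last bound directly. Together with (11), this bounds (10) by

$$\frac{C_*M}{m^2}+2\,\mathbb E[r^21_{\mathcal E^c}]+2^{1-\ell}M\le\frac{C_*M}{m^2}.$$

Substitution in (9) finishes the proof. ∎

## D Optimal Risk (Proofs of Proposition 2 and Theorem 1)

**Proof of Proposition 2.** Rescale so that $\nu=1$, and set $C_0=2/c_0$. Then $m=q-n\ge q/2$ and $\ell\ge n$.

Let $e_j$ be the $j$-th basis vector of $\mathbb R^q$, and let $o_j=O^\top e_j$. Then

$$\bar Y:=YO=\sum_jf_jo_j^\top+\bar E,\qquad O^\top r=\sum_jr_jo_j,$$

where $\bar E=EO$ is standard Gaussian and independent of $(F,z,O)$.

Fix $j$, and let $F_{-j}$ be $F$ with column $j$ replaced by zero. Choose, measurably from $F_{-j}$, a $q\times n$ matrix $V$ with orthonormal columns. We require its range to be orthogonal to $e_j$ and to contain the rows of $F_{-j}$. Let $\mathcal H$ be the $\sigma$-field generated by $F_{-j}$ and $O^\top V$.

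Let $U\in\mathbb R^{q\times m}$ be an $\mathcal H$-measurable orthonormal basis of the orthogonal complement of the range of $O^\top V$. By Haar invariance, $o_j=Uo$, where $o$ is uniform on the unit sphere of $\mathbb R^m$ given $\mathcal H$. Since $F_{-j}=F_{-j}VV^\top$,

$$Z:=\bar YU=f_jo^\top+\bar EU,\qquad \bar YO^\top V=F_{-j}V+\bar EO^\top V.$$

Given $\mathcal H$, these two matrices determine $\bar Y$, and the second is independent of $(f_j,z_j,o,Z)$. Moreover, $y_j=\bar Yo_j=Zo$. Thus, given $\mathcal H$, the tuple $(f_j,z_j,o,Z,r_j)$ follows the model of Appendix C. With $\mathcal E_j$ denoting its truncation event,

$$\mathbb E[r_j1_{\mathcal E_j}o_j\mid\mathcal H,\bar Y]=U\,\mathbb E[r_j1_{\mathcal E_j}o\mid Z].$$

Jensen's inequality and Lemma 3 give

$$\mathbb E\big|\mathbb E[r_j1_{\mathcal E_j}o_j\mid\bar Y]\big|^2\le C_*M/m^2.$$

The $o_j$ are orthonormal, so the discarded part satisfies

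$$\mathbb E\Big|\sum_jr_j1_{\mathcal E_j^c}o_j\Big|^2=\sum_j\mathbb E[r_j^21_{\mathcal E_j^c}]\le C_*Mq/m^2.$$

The triangle inequality yields $\sqrt\Delta\le(q+\sqrt q)\sqrt{C_*M}/m$. Since $m\ge q/2$, the claim follows. ∎

**Proof of Theorem 1.** For an equivariant learner, replacing $(Y,z)$ by $(YO,O^\top z)$ changes neither its risk nor $D$. It therefore suffices to treat an arbitrary learner in the rotated problem. If $D=\infty$, its risk is infinite.

Otherwise, put $\delta=\mathcal A(YO)-\mathcal A_{\rm ridge}(YO)$. By Assumption 3, all $a_j$ equal $a$, so the prediction error is $\delta-O^\top r$. The internal randomness of the learner is independent of the data. Hence

$$q\,\mathcal R(\mathcal A)=q\,\mathcal R(\mathcal A_{\rm ridge})+\mathbb E|\delta|^2-2\,\mathbb E\big\langle\delta,\mathbb E[O^\top r\mid YO]\big\rangle. \tag{12}$$

Cauchy–Schwarz and Proposition 2 give (2). Minimizing over $D$ gives the first bound. ∎

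Equation (12) holds for all $n,q$. It shows that the best possible gain is exactly $\Delta/q$, attained by the posterior mean in the rotated problem. That learner is equivariant, by invariance of the Haar measure.

## E Universality (Proofs of Theorems 2 and 3)

**Proof of Theorem 2(a).** Let $g_j\sim N(0,\mathbb Ef_jf_j^\top)$ be independent of everything else. For $0\le\theta\le\pi/2$, set

$$f_j^\theta=f_j\cos\theta+g_j\sin\theta,\qquad \bar Y_\theta=(F^\theta+\nu E)O,$$

with $O$ an independent Haar matrix. Each $g_j$ is $\sigma$-concentrated. Integrating successively over $f_j$ and $g_j$ shows that $f_j^\theta$ is too.

The vector $\partial_\theta f_j^\theta$ is centered and uncorrelated with $f_j^\theta$. Apply Proposition 2 with $z_j$ equal to its $i$-th coordinate, so that $a_j=0$ and $M\le C\sigma^2$. Summing over $i\le n$ gives

$$\mathbb E\big\|\mathbb E[\partial_\theta\bar Y_\theta\mid\bar Y_\theta]\big\|_F^2\le C_*\sigma^2n.$$

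The law of $\bar Y_\theta$ solves the continuity equation with this conditional expectation as its velocity. The speed of such a curve in the Wasserstein distance $W_2$ is at most the $L^2$ norm of its velocity [21, Theorem 8.3.1]. Hence the endpoints can be coupled with expected squared distance at most $C_*\sigma^2n$. They are Haar rotations of $Y$ and $G$, and composing the two rotations proves (a).

For (3), use

$$\|YY^\top-GG^\top\|_F\le(\|Y\|_{\rm op}+\|G\|_{\rm op})\|YO-G\|_F.$$

The standard net bound for independent sub-Gaussian columns gives $\mathbb E\|Y\|_{\rm op}^2+\mathbb E\|G\|_{\rm op}^2\le C\sigma^2q$. Now apply Cauchy–Schwarz. ∎

**Proof of Theorem 2(b).** The laws of $YO$ and $G$ are both invariant under right rotations. They therefore have the same conditional law given the Gram matrix. The relative entropy in question thus equals

$$\mathcal D=\mathrm{KL}(\mathrm{Law}(YO)\,\|\,\mathrm{Law}(G)).$$

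Since the covariances agree, $\mathcal D$ is the difference of the differential entropies.

In the channel $X\mapsto\sqrt s\,X+N(0,I)$, the derivative of mutual information in $s$ is half the minimum mean-square error [22]. Apply this to $FO$ and to the Gaussian matrix with the same covariance, and subtract:

$$\mathcal D=\frac12\int_0^{1/\nu^2}\sum_{i=1}^n\Delta_i(s)\,ds. \tag{13}$$

Here $\Delta_i(s)$ is the error of the best linear estimator minus that of the posterior mean. By (12), it is the quantity $\Delta$ at noise level $s^{-1/2}$, with $z$ the $i$-th row of $F$.

At that noise level, enlarge the concentration constant to $\sigma s^{-1/2}/\nu$, so that the ratio in Assumption 2 is unchanged. We still have $M\le C\sigma^2$. Proposition 2 gives $\Delta_i(s)\le C_*\sigma^2$, and so $\mathcal D\le C_*n$. ∎

**Proof of Theorem 3.** Identity (13) holds for all $n,q$, and here all the $\Delta_i$ coincide. At some noise level $\nu'\ge\nu$, the optimal gain $\Delta_1/q$ is therefore at least $2\nu^2\mathcal D/(nq)$. It remains to prove the entropy and coupling bounds.

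(a) Let $\eta$ be the relative entropy of one entry of $Y$ with respect to the Gaussian law of the same variance. Characteristic functions show that this entry is not Gaussian, so $\eta>0$. The chain rule gives

$$\mathcal D=nq\eta-I(O;YO).$$

For $\varepsilon\le1$, the orthogonal group has an $\varepsilon$-net in operator norm with at most $(3/\varepsilon)^{q^2}$ points. Let $\hat O$ be a point of the net nearest to $O$. Since $F$ is independent of $O$,

$$I(O;YO)\le H(\hat O)+I(O;YO\mid\hat O,F)\le q^2\log\frac3\varepsilon+\frac{\varepsilon^2\,\mathbb E\|F\|_F^2}{2\nu^2}.$$

The last step compares the Gaussian laws centered at $FO$ and $F\hat O$. Take $\varepsilon^2=q/n$. The right side is at most $nq\eta/2$ when $q/n$ is small enough.

(b) Let $Y_i,G_i$ denote rows. For every orthogonal $O$,

$$\|YO-G\|_F^2\ge\sum_i(|Y_i|-|G_i|)^2.$$

Put $v=\mathbb EY_{11}^2$. As $q\to\infty$, the central limit theorem gives

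$$|Y_i|-\sqrt{qv}\Rightarrow N\Big(0,\frac{\operatorname{Var}Y_{11}^2}{4v}\Big),\qquad |G_i|-\sqrt{qv}\Rightarrow N(0,v/2).$$

These limits differ because the fourth cumulant is nonzero. By lower semicontinuity of $W_2$, each row contributes at least a positive constant for large $q$, under any coupling.

Finally, Talagrand's inequality [23] states that $W_2^2\le2v\,\mathrm{KL}$ relative to $N(0,vI)$. It gives $\mathcal D\ge cn$. ∎

## F Nonlinear Signals (Proof of Corollary 1)

For one output, let $h\in\mathbb R^{n+1}$ collect the pre-activations at the training and test inputs. It is Gaussian, with unit variances and covariances

$$(\alpha+(1-\alpha)1_{t=t'})\,x^\top x'.$$

Almost surely, this matrix has operator norm at most $(1+\sqrt{n/d})^2+o(1)$ and off-diagonal entries $O(\sqrt{\log d/d})$. Hence $\psi(h)$ is centered and concentrated with a bounded constant. Theorem 1 applies when $q/n$ is large enough.

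Write $\psi(h)=\mu h+\psi_\perp(h)$. The two terms are uncorrelated. Since $\psi$ is odd, the Hermite expansion of $\psi_\perp$ starts in degree at least three. In operator norm,

$$\operatorname{Cov}\psi_\perp(h)=\kappa^2I+O\big(n(\log d/d)^{3/2}\big)=\kappa^2I+o(1).$$

Thus the joint covariance of the pre-activations, labels and test value is within $o(1)$ of that in a linear model. That model has signal $\mu h$, training noise variance $\kappa^2+\nu^2$, and test noise variance $\kappa^2$.

The optimal weight vectors in both models have bounded norm, since the label covariance is at least $\nu^2I$. The optimum of the linear model is therefore within $o(1)$ of $\mathcal R(\mathcal A_{\rm ridge})$ in the true model. This optimum is (1) with the stated hyperparameters.

Its risk is $\kappa^2+\epsilon+o(1)$, where $\epsilon\ge0$ is its mean-square error for $\mu h_{\rm test}$ in the linear model. If $\beta_t>1$, comparison with least squares on channel $t$ gives

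$$\epsilon\le\frac{\kappa^2+\nu^2}{\lambda_{\min}(X^{(t)}X^{(t)\top})}=\frac{\kappa^2+\nu^2}{(\sqrt{\beta_t}-1)^2}+o(1).$$

The same error in the true model is $\epsilon+o(1)$. Since $\psi(\cdot/\mu)$ is $L/|\mu|$-Lipschitz, the last claim follows. ∎

## G Limitations

The risks are averaged over the law of the outputs, and the benchmark uses their true covariance kernel. We do not claim that a given network attains it.

The proofs need Gaussian noise and independence of the outputs, at least conditionally or in some orthonormal basis. Overlapping label windows from a single time series do not satisfy this assumption.

Coordinatewise optimizers applied to the readout, including Adam as used in [1], are not equivariant. Only the last statement of Theorem 1 covers them.

Finally, we have not optimized $C_0$. Theorems 1–3 locate the transition only between two constant values of $q/n$.
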